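# Sharp Thresholds for Tracking Unbounded States with Many Static Quantized Phase Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximum-likelihood (ML) filter approaches the Bayesian tracker, at each fixed time, as the number of sensors grows. We ask when a fixed network can follow the state forever. The state obeys an arbitrary linear equation with non-degenerate Gaussian noise. Each node returns two noisy bits about the phase of a linear function of the state, and has no memory, time variation or feedback. For every $p$ we find the total signal strength needed to keep the $p$-th moment of the error bounded. The threshold is sharp in the limit of many nodes and holds for almost every choice of sensor gains, with sufficiency requiring the gains to be scaled down enough. For bounded error in probability it equals the data-rate limit. For the mean-square error of a scalar system with pole $|a|>1$ it is $6\log|a|$. It is zero whenever the spectral radius is at most one. As an application, we show that for Gaussian random gains an ML filter guided by a coarse predictor is asymptotically optimal uniformly in time. We make no claim of computational efficiency for our trackers.

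**Keywords:** sensor networks, Bayesian tracking, quantized measurements, data-rate theorem.

## 1. INTRODUCTION

Many sensor networks observe a linearly evolving state through static non-linear devices, each of which says little about it. For such Wiener models, the ML filter of [Wang et al., 2012] reduces each snapshot of measurements to an ML estimate and a Hessian, and passes these to a Kalman recursion. The starting point of this paper is [Marelli and Fu, 2014], where this reduction is shown to become exact, at each time, as the number of sensors tends to infinity. That analysis is developed further in [Marelli et al., 2015].

A deployed network has a fixed number of nodes and runs indefinitely. As Marelli and Fu point out, its state need not stay in a compact set. For a random walk, a constant-velocity target or an unstable plant, the state is not even bounded in probability. A snapshot with finitely many values then cannot locate it, and we show below that the saturating quantizers of their case study always lose it. So a more basic question precedes that of optimality. Can finitely many static, coarsely quantized sensors track such a state at all, and how strong must they be?

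Much is known when a sensor may act as an encoder. The data-rate theorem [Nair and Evans, 2004, Tatikonda and Mitter, 2004] identifies the sum of the logarithms of the unstable eigenvalue moduli as the critical rate. Over noisy channels, moments are governed by anytime reliability [Sahai and Mitter, 2006a,b, Sukhavasi and Hassibi, 2011, Liu et al., 2023]. These constructions use encoder memory, feedback, or labels that change with time. For a given non-linear sensor, [Li et al., 2026a,b] obtain information-rate conditions whose sufficiency rests on regularity assumptions on the posterior. In [Yuceel et al., 2026], one-bit measurements localize an unstable system with the help of a control input. Tracking a random walk with one sensor at every site is studied in [Kim and Lamacraft, 2024].

In this paper there is no encoder and no control input. The sensors are fixed periodic functions of the state, followed by noisy comparators. We prove that a large, suitably scaled network with almost any gains attains the data-rate limit, and we determine its threshold for every moment of the error. The result covers every state matrix, including Jordan blocks and rotations on the unit circle. We then obtain a time-uniform optimality theorem for a guided ML filter. We know of no earlier result of either kind for static finite-valued sensors in open loop.

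Several ingredients are borrowed. Using expanding dynamics as an analog code goes back at least to [Chen and Wornell, 1998]. Our error exponent is the classical one for orthogonal signals [Gallager, 1968], whose sequential form is in [Sahai, 2006]. Separating an unstable orbit from a stable remainder is related to [Sahai and Mitter, 2006b]. We also use Riesz products and the selection rule of [Lepski, 1990]. Modes on the unit circle need a different argument, because a periodic network has distant states that look almost identical for a very long time. We treat them by an induction over scales, in the spirit of [Fröhlich and Spencer, 1983], driven by the subadditivity of total variation under shifts.

Section 2 sets up the problem and Section 3 states the main result. Sections 4 and 5 prove it. Section 6 treats the ML filter, and Section 7 concludes. Four auxiliary lemmas are in the appendix.

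*Notation:* Norms are Euclidean, logarithms are natural, and $\rho(A)$ is the spectral radius. We write $\mathbb T^N=\mathbb R^N/2\pi\mathbb Z^N$, and $|\varphi|_{\mathbb T}$ for the distance from $\varphi$ to $2\pi\mathbb Z^N$. Total variation distance is $\mathrm{TV}$, and $\mathrm{ov}(F,F')=\int\min(dF,dF')=1-\mathrm{TV}(F,F')$. The translate of a law $F$ by $\varphi$ is $F+\varphi$. The constant $K$ may change from line to line.

## 2. PROBLEM DESCRIPTION

The state $x(t)\in\mathbb R^d$, $t\ge0$, satisfies

$$x(t+1)=Ax(t)+w(t),\tag{1}$$

where $x(0)\sim\mathcal N(0,P)$ and the $w(t)\sim\mathcal N(0,R)$ are independent, with $P,R>0$. Node $n=1,\dots,N$ has a gain vector $c_n\in\mathbb R^d$. The *gain matrix* $C$ has rows $c_n^\top$.

**Definition 1.** For $p>0$, the system is *$p$-trackable* if there are estimates $\hat x(t)$, depending on the measurements up to time $t$, with $\sup_t\mathbb E\|x(t)-\hat x(t)\|^p<\infty$. It is *$0$-trackable* if the errors can be made bounded in probability.

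Thus $2$-trackability means that the Bayesian tracker has bounded mean-square error. For $p>0$ we may use randomized estimates, since their random seeds can be fixed afterwards.

Ordinary quantizers cannot track an unbounded state.

**Proposition 2.** Suppose each node quantizes $c_n^\top x(t)$, plus independent Gaussian noise, into finitely many intervals. If $\rho(A)\ge1$, the system is not $0$-trackable, for any $N$ and $C$.

*Proof.* Let $V$ be the spectral subspace of $A$ for the eigenvalues with $|\lambda|\ge1$. Fix $k$. Reveal $x(0),\dots,x(t-k)$, all sensor noises, and the stable spectral components of all $w(\tau)$. This determines the outputs of the nodes with $c_n\perp V$.

For every other node, the variance of $c_n^\top x(t)$ tends to infinity. With probability tending to one, its last $k$ outputs are therefore the extreme levels indicated by the signs of $c_n^\top A^ix(t-k)$, $1\le i\le k$. Hence any estimate agrees, with probability tending to one, with a function of the revealed variables.

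Given these variables, $x(t)$ is Gaussian with covariance $\sum_{i<k}A^iR_V(A^i)^\top$, where $R_V$ is positive definite on $V$. The norm of this matrix is unbounded in $k$. ∎

We therefore use sensors that wrap around:

$$y_n(t)=\mathcal Q\big[\epsilon\, e^{\mathrm i c_n^\top x(t)}+v_n(t)\big],\qquad \mathcal Q[\xi]=\operatorname{sign}\operatorname{Re}\xi+\mathrm i\operatorname{sign}\operatorname{Im}\xi .\tag{2}$$

Here $0<\epsilon<1$, and the $v_n(t)$ are uniform on the square $[-1,1]+\mathrm i[-1,1]$, independent of each other and of the state. This is a phase receiver with one-bit in-phase and quadrature outputs. Given the trajectory, all bits are independent, and $y_n(t)$ has mean $\epsilon e^{\mathrm ic_n^\top x(t)}$. The *strength* of the network is

$$\gamma=N\epsilon^2/2 .$$

A receiver can lower $\epsilon$ by replacing each bit with a fair coin with a suitable probability. Trackability is therefore monotone in $\epsilon$.

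## 3. MAIN RESULT

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $A$, and put

$$H=\sum_i\log^+|\lambda_i|,\qquad \Lambda=\log^+\rho(A),$$

$$\gamma_p=\begin{cases}\big(\sqrt H+\sqrt{p\Lambda}\big)^2,& p\Lambda\le H,\\[2pt] 2(H+p\Lambda),& p\Lambda\ge H.\end{cases}\tag{3}$$

**Theorem 3.** Let $A\in\mathbb R^{d\times d}$, $p\ge0$ and $0<\eta<1$. There is $N_0=N_0(A,p,\eta)$ such that the following hold for the system (1)–(2), for every $N\ge N_0$, Lebesgue-almost every $C\in\mathbb R^{N\times d}$, every $\epsilon\in(0,1)$ and all $P,R>0$.

(a) If $\gamma\ge(1+\eta)\gamma_p$, the system with gain matrix $sC$ is $p$-trackable for all sufficiently small $s>0$.

(b) If $\gamma\le(1-\eta)\gamma_p$, the system with gain matrix $sC$ is not $p$-trackable for any $s>0$.

If $\rho(A)\le1$, then $N_0$ depends only on $d$, and the same range of $s$ works for every $p$.

**Remark 4.** We have $\gamma_0=H$. The proof of (b) for $p=0$ uses only that the signal entering each pair of comparators has modulus at most $\epsilon$. So, in the limit of many nodes, encoders with memory and feedback could not lower this threshold. For a scalar system with $|a|>1$, the thresholds for $p=0,1,2$ are $\log|a|$, $4\log|a|$ and $6\log|a|$.

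The words "almost every" cannot be replaced by rational independence of the gains. That condition defines a dense $G_\delta$ set, which must meet the following one.

**Proposition 5.** Let $A=I$, and fix $N,\epsilon,P,R$. For all $C$ in a dense $G_\delta$ set, the system with gain matrix $sC$ is not $2$-trackable for any $s>0$.

*Proof.* The minimal mean-square error $m_t(C)$ at time $t$ is continuous in $C$. If $C$ is rational, choose $a\neq0$ with $Ca\in2\pi\mathbb Z^N$. Reveal $x(0)$, and each $w(\tau)$ modulo $\mathbb Za/s$. The measurements then add no information, while the increments remain conditionally independent and non-deterministic. So $m_t(sC)\to\infty$.

The set of $C$ with $\sup_tm_t(sC)>k$ for all $s\in[1/k,k]$ is thus dense. It is open by compactness of $[1/k,k]$. Intersect these sets over $k$. ∎

*Normalization.* The proof of Theorem 3 uses two properties of $C$, namely (4) and (12) below. Each holds for almost every matrix with rows in the unit ball. For almost every $C$, they therefore hold for $C/k$ for all large integers $k$. So in Sections 4 and 5 we assume $\|c_n\|\le1$. Replacing $x$ by $sx$, we also take the gain matrix to be $C$ and the covariances to be $s^2P$ and $s^2R$.

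## 4. SYSTEMS WITH SPECTRAL RADIUS AT MOST ONE

Put $D=d+3$, $M=200D$ and $\nu=1/(200DM)$, and let $N>d+d/\nu$. By Lemma 10, almost every $C$ has rank $d$ and satisfies, for some $0<\kappa\le1$,

$$|Ca|_{\mathbb T}\ge\kappa\|a\|^{-\nu}\qquad\text{for all }\|a\|\ge1.\tag{4}$$

We first make the sensor noise additive. Given $y_n(t)$, draw an angle $\psi_n(t)$ with density

$$\frac1{2\pi}\Big(1+\tfrac12\operatorname{Re}\big(y_n(t)e^{-\mathrm i\psi}\big)\Big).\tag{5}$$

Averaging over $y_n(t)$ shows that

$$\psi(t)=Cx(t)+\tilde v(t)\pmod{2\pi}.\tag{6}$$

The coordinates of the $\tilde v(t)$ are i.i.d. with density $(1+\frac\epsilon2\cos v)/2\pi$, and are independent of the trajectory. Both this density and (5) have $1$-Lipschitz logarithms, which gives the following fact.

**(L)** Shifting a product of these densities by a vector of $\ell^1$-norm at most one multiplies it by at most $e$.

The next result proves Theorem 3 when $\rho(A)\le1$, since (b) is then vacuous.

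**Theorem 6.** Let $\rho(A)\le1$, let the process noise have covariance $s^2R>0$, and let $x(0)$ be Gaussian. Let $C$ have rank $d$ and satisfy (4). For all small $s$ there are estimates $\hat x(t)$, depending on $\psi(0),\dots,\psi(t)$, with $\sup_t\mathbb E\|x(t)-\hat x(t)\|^p<\infty$ for every $p$.

*Proof.* The proof has seven steps. Throughout, $s\le1$ and $T$ is a large integer. How large depends on $A,R,C,\epsilon$, but not on $s$.

**Step 1 (the induction hypothesis).** Since $\|A^t\|\le K(1+t)^{d-1}$,

$$\max_{t\le T}\|A^t\|\le T^d,\qquad \mathbb P\Big(\max_{t\le T}\|x(t)-A^tx(0)\|>sT^{d+1}\Big)\le e^{-T}.\tag{7}$$

Write $T_+=T^M$ and $\sigma=\kappa T^{-3/100}$. By (4),

$$|Ca|_{\mathbb T}\ge\sigma\qquad\text{for }1\le\|a\|\le T_+^{6D}.\tag{8}$$

Define

$$\mathcal U(r,h)=\{Cu+v \bmod 2\pi:\ \|u\|\le r,\ \|v\|\le h\}.$$

Call $\varphi\in\mathbb T^N$ *$T$-far* if $q\varphi\notin\mathcal U(T^{3D},T^{-1/10})$ for all integers $1\le q\le T^{1/40}$.

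Let $F_T$ be the law of $(\psi(t))_{t<T}$ when $x(0)=0$. When $x(0)=a$, the law is $F_T+(CA^ta)_{t<T}$. Consider the following statement.

**S($T$):** If all but a fraction $T^{-1/40}$ of the entries of $\varphi=(\varphi(t))_{t<T}$ are $T$-far, then $\mathrm{ov}(F_T,F_T+\varphi)\le\exp(-T^{1/4})$.

We prove it for $T_0=\lfloor s^{-1/D}\rfloor$ and then for $T_{k+1}=T_k^M$. At all these scales, $1/s\le T^{2D}$.

**Step 2 (the first scale).** Let $T=T_0$ and $x(0)=0$. By (7), outside an event of probability $e^{-T}$, the vector $(Cx(t))_{t<T}$ has $\ell^1$-norm at most $NsT^{d+2}\le1$. By (L), $F_T$ is at most $e$ times the law of $(\tilde v(t))_{t<T}$, plus a measure of mass $e^{-T}$.

The Hellinger affinity between the law of $\tilde v(t)$ and its translate by $\varphi(t)$ is at most $\exp(-|\varphi(t)|_{\mathbb T}^2/K)$. A $T$-far entry has $|\varphi(t)|_{\mathbb T}>T^{-1/10}$. The overlap in S($T$) is therefore at most $2e^{-T}+e\cdot\exp(-T^{4/5}/K)$. This proves S($T_0$).

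**Step 3 (acquisition).** Assume S($T$). We claim that a guess $z$ with $\|x(0)-z\|\le T_+^{5D}$, together with $(\psi(t))_{t<T}$, yields a guess $z'$ such that

$$\mathbb P\big(\|x(T)-z'\|>T^{5D}\big)\le\exp(-T^{1/5}).\tag{9}$$

Take a $T^{-D}$-net of the ball of radius $T_+^{5D}$ around $z$, with at most $T^K$ points. Let $\hat a$ maximize the likelihood of the initial state over the net, and put $z'=A^T\hat a$.

Let $a_0$ be the net point nearest to $x(0)$. By (L), the law of the data is at most $e$ times its law under $a_0$. Suppose a net point $a$ has $\|A^T(a-a_0)\|\ge T^{4D}$. For $t<T$, the vector $b=A^t(a-a_0)$ then satisfies

$$2T^{3D}\le\|b\|\le2T^dT_+^{5D}.$$

Apply (8) to $qb-u$, with $q\le T^{1/40}$ and $\|u\|\le T^{3D}$. It shows that $Cb$ is $T$-far. By S($T$), the probability that $a$ is at least as likely as $a_0$ is at most $e\cdot\exp(-T^{1/4})$. A union bound and (7) give (9).

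**Step 4 (multiples).** Put $\theta=T^{-1/20}$, $r=T_+^D$ and $Q=\lceil16T_+^{1/10}\rceil$. For $\omega\in\mathbb T^N$, let

$$\mathcal S=\{1\le m\le Q:\ m\omega\in\mathcal U(r,\theta^2)\}.$$

We claim that

$$|\mathcal S|\ge\theta Q\quad\Longrightarrow\quad k\omega\in\mathcal U(3r,T_+^{-1/10})\ \text{ for some }1\le k\le2/\theta.\tag{10}$$

Two elements of $\mathcal S$ differ by some $k\le2/\theta$. Thus $k\omega=Cu+v$ with $\|v\|\le2\theta^2$. After absorbing a component of $v$ into $Cu$, we may assume that $v$ is orthogonal to the range of $C$ and that $\|u\|\le3r$. There is nothing more to prove if $v=0$.

Suppose $m,m+ik\in\mathcal S$ with $i\ge1$. Then $|Ca+iv|_{\mathbb T}\le2\theta^2$ for some $\|a\|\le5Qr$. If $i\|v\|\le\sigma/2$, then $|Ca|_{\mathbb T}<\sigma$, so $\|a\|<1$ by (8). All coordinates of $Ca+iv$ then have modulus below $\pi$, and

$$i\|v\|\le\|Ca+iv\|=|Ca+iv|_{\mathbb T}\le2\theta^2 .$$

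Cut each residue class modulo $k$ into runs of $\lfloor\sigma/(2\|v\|)\rfloor+1$ consecutive members. By the last inequality, a run contains at most $4\theta^2/\|v\|$ elements of $\mathcal S$. Each class has at most $1+4Q\|v\|/(k\sigma)$ runs. Hence

$$\theta Q\le|\mathcal S|\le\frac{16Q\theta^2}{\sigma}+\frac{4k\theta^2}{\|v\|}.$$

Since $32\theta\le\sigma$ for large $T$, we obtain $\|v\|\le16/Q$. This proves (10).

**Step 5 (a small shift is slightly visible).** Assume S($T$). Let $G=T_+^{1/2}$, and let $L$ be the law of $(\psi(G+t))_{t<T}$ when $x(0)=0$. Suppose that $\chi(t)=\varphi(t)+Cb(t)$ for $t<T$, where every $\varphi(t)$ is $T_+$-far and $\|b(t)\|\le T_+^{2D}$. We claim that

$$\mathrm{TV}(L,L+\chi)\ge\frac1{2Q}.\tag{11}$$

Fix $t$ and $q\le T^{1/40}$, and take $\omega=q\chi(t)$ in Step 4. The conclusion of (10) would give $kq\varphi(t)\in\mathcal U(T_+^{3D},T_+^{-1/10})$ with $kq\le T_+^{1/40}$. This is impossible, so $|\mathcal S|<\theta Q$.

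Now sum over $q$ and average over $t$. We find one $m\le Q$ such that, for all but a fraction $T^{1/40}\theta=T^{-1/40}$ of the times $t$,

$$qm\chi(t)\notin\mathcal U(r,\theta^2)\qquad\text{for all }q\le T^{1/40}.$$

At these times, $m\chi(t)+CA^ta$ is $T$-far for every $\|a\|\le2G^D$, because $r=G^{2D}$.

By (7) and (L), apart from a measure of mass $e^{-G}$,

$$L\le e\sum_a\big(F_T+(CA^ta)_{t<T}\big),$$

where $a$ ranges over a $T^{-D}$-net of the ball of radius $G^D$. Applying S($T$) to each pair of net points gives

$$\mathrm{ov}(L,L+m\chi)\le2e^{-G}+T^K\exp(-T^{1/4})\le\tfrac12 .$$

By translation invariance and the triangle inequality, $\mathrm{TV}(L,L+m\chi)\le m\,\mathrm{TV}(L,L+\chi)$. This proves (11).

**Step 6 (the next scale).** Assume S($T$), and let $\varphi$ satisfy the hypothesis of S($T_+$). We observe $\psi+h\varphi$, with $x(0)=0$, and construct a test for $h\in\{0,1\}$.

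At most $T\,T_+^{39/40}=o(T_+)$ intervals of length $T$ contain an entry of $\varphi$ that is not $T_+$-far. We can therefore greedily choose at least $G/2$ disjoint blocks of length $2T+G$ whose last $T$ entries are all $T_+$-far.

Consider a block starting at $t_0$, and put $t_1=t_0+T$. For each $h'\in\{0,1\}$, subtract $h'\varphi$ from the first $T$ observations of the block and apply Step 3 with guess $0$. Call the output $z_{h'}$, replacing it by $0$ if its norm exceeds $T_+^D$. Define

$$L_{h'}=L+\big(h'\varphi(t_1+G+t)+CA^{G+t}z_{h'}\big)_{t<T}.$$

By (11), $\mathrm{TV}(L_0,L_1)\ge1/(2Q)$, whatever the two outputs are.

Condition on the past at $t_0$, and suppose $\|x(t_0)\|\le T_+^{d+1}$. For the true $h$, (7) and (9) give $\|z_h-x(t_1)\|\le T^{5D}$ with probability $1-o(1/Q)$. On that event, Lemma 11 shows that the law of the last $T$ observations of the block, given the past at $t_1$, is within

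$$Ks^{-1}T^{5D}\sqrt{(\log G)/G}\le T^{8D}T_+^{-1/4}=o(1/Q)$$

of $L_h$ in total variation.

Let $\mathcal B=\{dL_0>dL_1\}$. Give the block the score

$$\mathbf 1\{\text{its last $T$ observations lie in }\mathcal B\}-\tfrac12\big(L_0(\mathcal B)+L_1(\mathcal B)\big).$$

The conditional mean of this score is at least $1/(5Q)$ if $h=0$, and at most $-1/(5Q)$ if $h=1$. Decide by the sign of the total score.

By (7), the condition on $x(t_0)$ holds in every block except with probability $e^{-T_+}$. By Azuma's inequality, each error probability is at most $e^{-T_+}+\exp(-G/(100Q^2))$. The overlap is at most the sum of the two error probabilities, and $G/Q^2\ge T_+^{3/10}/K$. This proves S($T_+$).

**Step 7 (the tracker).** For $t<T_0$, use the estimate $0$. Otherwise let $k_*$ be the largest $k$ with $T_0+\dots+T_k\le t$. Start with the guess $0$ at time $t-(T_0+\dots+T_{k_*})$, which is less than $T_{k_*+1}$. Apply Step 3 on consecutive intervals, with $T=T_{k_*},\dots,T_0$.

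Propagate the output at scale $T_k$ to time $t$ using $A$. By (7) and (9), its error exceeds $T_k^{6D}$ with probability at most $K\exp(-T_k^{1/5})$. Apply Lemma 13 to these estimates, in decreasing order of $k$, with initial radius $T_{k_*+1}^{6D}$. All moments of the resulting error are bounded uniformly in $t$, since

$$\sum_kT_{k+1}^{6Dp}\exp(-T_k^{1/5})<\infty .\qquad∎$$

## 5. SYSTEMS WITH UNSTABLE MODES

Now let $H>0$. Let $\Pi$ be the spectral projection onto the subspace $V_u$ of the eigenvalues with $|\lambda|>1$, and put $\Pi'=I-\Pi$. Negative powers of $A$ are taken on $V_u$. For $\gamma>H$, define

$$\alpha=\max\Big\{\tfrac12,\sqrt{H/\gamma}\Big\},\qquad \beta=\alpha^2+(1-\alpha)^2,\qquad E=\beta\gamma-H .$$

Then $E=(\sqrt\gamma-\sqrt H)^2$ for $\gamma\le4H$, and $E=\gamma/2-H$ for $\gamma\ge4H$. So $E$ increases with $\gamma$, and $E=p\Lambda$ exactly when $\gamma=\gamma_p$.

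Below, $\delta>0$ is small. Constants in $O(\delta)$ and $O(\sqrt\delta)$ depend only on $A$, $\gamma$ and $p$. Let $\mathcal E_j$ be the set of paths $f=(f(\tau))_{\tau<j}$ with

$$\|f(0)\|\le e^{\delta j},\qquad\sum_{\tau<j-1}\|f(\tau+1)-Af(\tau)\|^2\le\xi j .$$

By Lemma 12, we can fix $\xi=\xi(A,\delta)\in(0,1]$ so that, for large $j$, the set $\mathcal E_j$ contains a $\delta\sqrt j$-net $\mathcal M_j$ with at most $e^{(H+(d+1)\delta)j}$ points. Put

$$\Gamma(a)=\frac1N\sum_{n}\cos(c_n^\top a).$$

This function is $1$-Lipschitz. The next lemma says that diverging paths produce nearly orthogonal signals.

**Lemma 7.** If $N\ge N_0(A,\delta)$, then for almost every $C$ and all large $j$,

$$\sum_{\tau<j}|\Gamma(f(\tau))|\le5\delta j\quad\text{whenever }f\in2\mathcal E_j\text{ and }\|\Pi f(\lceil\delta j\rceil)\|\ge j.\tag{12}$$

*Proof.* Choose an integer $b$ with $\|A^bv\|\ge4\|v\|$ on $V_u$. Fix $f\in2\mathcal M_j$ with $\|\Pi f(\lceil\delta j\rceil)\|\ge j/2$. Split the times $\tau\ge\lceil\delta j\rceil$ into $b$ progressions of step $b$. Let $f_0,f_1,\dots$ be the values of $f$ along one of them.

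Each $f(\tau+1)-Af(\tau)$ has norm at most $2\sqrt j$. For large $j$, this gives $\|\Pi f_0\|\ge j/K$ and $\|\Pi f_{i+1}\|\ge3\|\Pi f_i\|$. Hence every combination $\pm f_i+\sum_{l<i}m_lf_l$, with $m_l\in\{0,\pm1\}$, has norm at least $3^ij/K$.

For a standard Gaussian vector $c$ and numbers $|a_i|\le1$, expanding the product gives

$$\mathbb E\prod_i\big(1+a_i\cos(c^\top f_i)\big)\le1+\sum_i2^ie^{-9^ij^2/K}\le2 .$$

Also, $e^{\theta u}\le e^{\theta^2/2}(1+u\tanh\theta)$ for $|u|\le1$. Take $\theta=\delta/b$, and let $C$ have independent standard Gaussian rows. For any fixed choice of signs,

$$\mathbb P\Big(\sum_i\pm\Gamma(f_i)>\delta j/b\Big)\le2^N\exp\Big(-\frac{N\delta^2j}{2b^2}\Big).$$

Sum over signs, progressions and net points. The result is summable in $j$ if $N\delta^2/(2b^2)>H+(d+1)\delta+1$. By the Borel–Cantelli lemma, for Lebesgue-almost every $C$ and all large $j$, all these net points satisfy $\sum_\tau|\Gamma(f(\tau))|\le2\delta j+1$.

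Any path in (12) is within $2\delta\sqrt j$ of such a net point. When the rows of $C$ lie in the unit ball, passing to that path changes the sum by at most $2\delta j$. ∎

For a path $\zeta$ on a window of length $j$, define

$$S(\zeta)=\frac1{N\epsilon j}\sum_{n,\tau}\operatorname{Re}\big(y_n(\tau)e^{-\mathrm ic_n^\top\zeta(\tau)}\big),\qquad \bar\Gamma(\zeta)=\frac1j\sum_\tau\Gamma(\zeta(\tau)).$$

Given the trajectory $x$, the mean of $S(\zeta)$ is $\bar\Gamma(\zeta-x)$. Under any law with independent bits, Hoeffding's inequality shows that $aS(\zeta)+a'S(\zeta')$ exceeds its mean by $r>0$ with probability at most

$$\exp\Big(-\frac{\gamma jr^2}{a^2+a'^2+2aa'\bar\Gamma(\zeta-\zeta')}\Big).\tag{13}$$

**Lemma 8.** Let $\gamma>H$, assume (12), and let $\delta$ and then $s$ be small. For all large $j$ there is a rule that maps $z\in\mathbb Z^d$ and the measurements at times $t_0,\dots,t_0+j-1$ to a vector $u(z)\in V_u$, with the following property. With probability at least $1-e^{-(E-O(\delta))j}$,

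$$\|u(z)-\Pi x(t_0+\lceil\delta j\rceil)\|\le2j$$

holds simultaneously for all $z$ with $\|z-x(t_0)\|\le e^{\delta j}$.

*Proof.* Renumber time so that $t_0=0$. Choose the path $\hat\zeta$ maximizing $S$ among $(A^\tau z)_\tau+\mathcal M_j$, and put $u(z)=\Pi\hat\zeta(\lceil\delta j\rceil)$.

For small $s$, the process noise in the window has energy at most $\xi j$, except with probability $e^{-Ej}$. Condition on such a trajectory and fix an admissible $z$. Some candidate $\zeta_*$ is within $\delta\sqrt j$ of $x$, so $S(\zeta_*)$ has mean at least $1-\delta$.

Call a candidate $\zeta$ wrong if $\|\Pi(\zeta-x)(\lceil\delta j\rceil)\|>2j$. By (12), a wrong candidate satisfies $|\bar\Gamma(\zeta-x)|\le5\delta$ and $|\bar\Gamma(\zeta-\zeta_*)|\le5\delta$.

If $\alpha>1/2$, discard the event $S(\zeta_*)<\alpha$. In this case $E=(1-\alpha)^2\gamma$, so by (13) the event has probability at most $e^{-(E-O(\delta))j}$. For either value of $\alpha$, the inequality $S(\zeta)\ge S(\zeta_*)$ now implies

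$$\alpha S(\zeta)-(1-\alpha)S(\zeta_*)\ge(2\alpha-1)\alpha .$$

For a wrong $\zeta$, the right side exceeds the mean of the left side by at least $\beta-6\delta$. By (13), this has probability at most $e^{-(\beta\gamma-O(\delta))j}$. Sum over the candidates and over the at most $(3e^{\delta j})^d$ admissible values of $z$. ∎

*Proof of Theorem 3(a).*

**Step 1 (parameters).** Since $\gamma_p$ is continuous at $p=0$, it suffices to treat $p>0$. Lower $\epsilon$ so that $\gamma=(1+\eta)\gamma_p$. Then $E>p\Lambda$. Fix $\delta$ small in terms of $A,p,\eta$, and take $N_0$ large enough for (4) and (12).

**Step 2 (removing the unstable orbit).** Let $X=\lim_\tau A^{-\tau}\Pi x(\tau)$ and $x'(\tau)=x(\tau)-A^\tau X$. Then $x'(\tau+1)=Ax'(\tau)+w(\tau)$, and

$$\Pi'x'(\tau)=\Pi'x(\tau),\qquad \Pi x'(\tau)=-\sum_{i\ge0}A^{-i-1}\Pi w(\tau+i).$$

The $\sigma$-fields generated by $x(0),w(0),\dots,w(\tau-1)$ and $\Pi x'(\tau)$ increase with $\tau$. Gaussian regression gives

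$$w(\tau)=J\,\Pi x'(\tau)+w'(\tau),$$

where $w'(\tau)\sim\mathcal N(0,s^2R')$ is independent of the $\tau$-th of these fields and measurable with respect to the next. The matrices $J$ and $R'$ depend on neither $\tau$ nor $s$.

The pair $(w(\tau),\Pi x'(\tau))$ is an invertible linear image of the non-degenerate pair $(w(\tau),\Pi x'(\tau+1))$. Hence $R'>0$. So $x'$ obeys (1) with matrix $A'=A+J\Pi$ and non-degenerate noise. Its covariance grows at most polynomially, which forces $\rho(A')\le1$.

The angles $\psi(\tau)-CA^\tau X$ follow the model (6) for $x'$. For small $s$, Theorem 6 gives maps $\Psi_\tau$ that estimate $x'(\tau)$ from these angles, with all error moments bounded.

**Step 3 (a recursion over lags).** Fix a large $t$. Put $j_0=t$ and $j_{i+1}=j_i-\lceil\delta j_i\rceil$, stopping when $j_i$ first falls below a large constant. Let $t_i=t-j_i$. We construct estimates $u_i$ of $\Pi x(t_i)$ and $m_i$ of $\Pi'x(t_i)$, starting from $u_0=0$.

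If $t_i<j_i$, set $m_i=0$. Otherwise draw fresh angles from (5), and set

$$m_i=A^{j_i}\Pi'\,\Psi_{t_i-j_i}\Big(\big(\psi(\tau)-CA^{\tau-t_i}u_i\big)_{\tau\le t_i-j_i}\Big).$$

Obtain $u_{i+1}$ from Lemma 8 on the window $[t_i,t)$, with $z$ the integer point nearest to $u_i+m_i$. This $z$ depends on the data, which is allowed because the lemma holds simultaneously for all admissible $z$.

Let

$$\Omega_i=\{\|u_i-\Pi x(t_i)\|\le3j_i,\ \|\Pi x'(t_i)\|\le j_i\}.$$

On $\Omega_i$ we have $\|u_i-A^{t_i}X\|\le4j_i$. The shift used in $m_i$ then differs from the ideal shift $(CA^\tau X)_\tau$ by at most $Kj_ie^{-j_i/K}\le1$ in $\ell^1$-norm. Condition on everything except the fresh angles, and apply (L). Step 2 and Markov's inequality give, for every $k$ and $r>0$,

$$\mathbb P\big(\Omega_i,\ \|m_i-\Pi'x(t_i)\|>r\big)\le K_k\,(j_i^d/r)^k.\tag{14}$$

This bound also holds when $t_i<j_i$.

Take $r=e^{\delta j_i}/2$ and $k$ large. Using Lemma 8, the inequality $2j_i\le3j_{i+1}$ and the Gaussian tails of $\Pi x'$, we get

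$$\mathbb P(\Omega_{i+1}^c)\le\mathbb P(\Omega_i^c)+Ke^{-(E-O(\delta))j_i}.$$

Also $\mathbb P(\Omega_0^c)\le Ke^{-t^2/K}$. Summing over the distinct integers $j_i$ yields

$$\mathbb P(\Omega_i^c)\le Ke^{-(E-O(\delta))j_i}.\tag{15}$$

**Step 4 (combining the lags).** By (15) and Gaussian tails, $A^{j_i}u_i$ misses $\Pi x(t)$ by more than $r_i=e^{(\Lambda+\delta)j_i}$ with probability at most $Ke^{-(E-O(\delta))j_i}$. The sum in Lemma 13 is therefore at most

$$K\sum_ie^{-(E-p\Lambda-O(\delta))j_i},$$

which is bounded in $t$ when $\delta$ is small.

By (14) and (15), $A^{j_i}m_i$ misses $\Pi'x(t)$ by more than $j_i^{2d+1}$ with probability at most $K_kj_i^{-k}$, for every $k$. Lemma 13 applies again. In both cases the other two terms of that lemma are bounded. Adding the two resulting estimates proves (a). ∎

*Proof of Theorem 3(b).* Here $s>0$ is arbitrary, and $\epsilon^2\le2\gamma_p/N$ is small for large $N$. For two $\pm1$ variables with means $m,m'\in[-2\epsilon,2\epsilon]$, Taylor's formula bounds their Kullback–Leibler divergence by

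$$\frac{(m-m')^2}{2(1-4\epsilon^2)}.\tag{16}$$

**Step 1 (the case $p=0$).** Reveal $\Pi'x(0)$ and all $w(\tau)$. Comparing each bit with a fair coin in (16), the conditional mutual information between the state and the measurements up to time $t$ is at most $(t+1)\gamma/(1-4\epsilon^2)$.

Given the revealed variables, $\Pi x(t)$ has density at most $Ke^{-Ht}$ on $V_u$. The data-processing inequality then gives, for every estimate and every fixed $r$,

$$\mathbb P(\|x(t)-\hat x(t)\|\le r)\,(Ht-K)\le\frac{(t+1)\gamma}{1-4\epsilon^2}+\log2 .$$

The upper limit of this probability is at most $(1-\eta)/(1-4\epsilon^2)$. For large $N$ this is less than one, whatever $r$ is.

**Step 2 (two families of trajectories).** Let $p>0$. By monotonicity, we may raise $\gamma$ to a number in $(H,\gamma_p)$ depending only on $A,p,\eta$. Then $E<p\Lambda$. Take $\delta$ small, and $N_0$ large enough for (12) and for $\epsilon^2\le\delta$. Consider the measurements at times $0,\dots,j-1$.

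Fix a full-rank lattice $\mathcal Z\subset V_u$, and let

$$\mathcal A_0=\{a\in V_u:\ \|a\|\le1,\ A^ja\in\mathcal Z\}.$$

Then $|\mathcal A_0|\ge e^{Hj}/K$. Let $g$ be a unit left eigenvector of $A$ whose eigenvalue has modulus $e^\Lambda$. Choose $a_*\in V_u$ with $|g^*a_*|=3$, and put $\mathcal A_1=\mathcal A_0+a_*$. We have

$$\|A^\tau(a-a')\|\ge e^{\Lambda\tau}\qquad(a\in\mathcal A_0,\ a'\in\mathcal A_1).\tag{17}$$

Let $b$ be uniform on the unit ball of $\mathbb R^d$, and let $a$ be independent and uniform on $\mathcal A_0\cup\mathcal A_1$. The density and support of $b+a$ are bounded uniformly in $j$. So the law of $x(0)$ dominates a fixed positive multiple of the law of $b+a$. It suffices to prove unboundedness of the error moment when $x(0)=b+a$.

Reveal $b$ and all $w(\tau)$. Let $\zeta_a$ be the resulting path, $p_a$ the law of the measurements, and $\bar p_h$ the average of $p_a$ over $\mathcal A_h$. By (17),

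$$\mathbb P\Big(\|x(j-1)-\hat x(j-1)\|\ge\tfrac12e^{\Lambda(j-1)}\Big)\ge\tfrac12\,\mathrm{ov}(\bar p_0,\bar p_1).\tag{18}$$

All estimates below are uniform in the revealed variables.

**Step 3 (short lists).** For $a\in\mathcal A_0$ and $a'\in\mathcal A_1$, let $q_{aa'}$ be the law of independent bits under which $y_n(\tau)$ has mean

$$\alpha\epsilon\big(e^{\mathrm ic_n^\top\zeta_a(\tau)}+e^{\mathrm ic_n^\top\zeta_{a'}(\tau)}\big).$$

Let $S_l(\tilde a)$ be the score of $\zeta_{\tilde a}$ on the last $l$ times. Define the data-dependent lists

$$\mathcal L_h=\{\tilde a\in\mathcal A_h:\ S_l(\tilde a)\ge\alpha-6\sqrt\delta\ \text{ for all }\sqrt\delta\,j\le l\le j\}.$$

Work under $q_{aa'}$. By (12) and (17), the signal of $a'$ contributes at most $5\sqrt\delta$, in absolute value, to the mean of any of these scores with $\tilde a\in\mathcal A_0$. So (13) gives $a\in\mathcal L_0$ with probability $1-o(1)$.

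For another $\tilde a\in\mathcal A_0$, let $\tau$ be the first time at which $\|A^\tau(\tilde a-a)\|\ge j$, and call $j-\tau$ its lag. If the lag is at most $l\in[0,j]$, then $\|A^{j-l}(\tilde a-a)\|\le\|A\|j$. Counting lattice points in the image of this ball under $A^l$ shows that there are at most $Kj^de^{Hl}$ such $\tilde a$.

If the lag equals $l\ge\sqrt\delta j$, then (12) applies to the difference of the two paths on the last $l$ times. Thus $S_l(\tilde a)$ has mean at most $10\sqrt\delta$. Since $\alpha^2\gamma\ge H$,

$$q_{aa'}(\tilde a\in\mathcal L_0)\le e^{-\gamma l(\alpha-16\sqrt\delta)^2}\le e^{-Hl+O(\sqrt\delta)j}.$$

Summing over lags, and counting all points of lag below $\sqrt\delta j$, bounds the expected size of $\mathcal L_0$ by $e^{O(\sqrt\delta)j}$. The same arguments apply to $\mathcal L_1$. By Markov's inequality, with probability $1-o(1)$ both lists have size at most some fixed $B=e^{O(\sqrt\delta)j}$.

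**Step 4 (change of measure).** By (12) and (16), the divergences of $q_{aa'}$ from $p_a$ and from $p_{a'}$ are at most $(\beta\gamma+O(\delta))j$. The log-likelihood ratios have variance at most $Kj$. So, with $q_{aa'}$-probability $1-o(1)$,

$$\min(p_a,p_{a'})\ge e^{-(\beta\gamma+O(\delta))j}q_{aa'}.$$

Let $\mathcal D_{aa'}$ be the set of data for which this holds, $a\in\mathcal L_0$, $a'\in\mathcal L_1$, and both lists have size at most $B$. Then $q_{aa'}(\mathcal D_{aa'})\ge1/2$ for large $j$, and each data sequence lies in at most $B^2$ of these sets. Hence

$$\mathrm{ov}(\bar p_0,\bar p_1)\ge\frac1{B^2|\mathcal A_0|}\sum_{a,a'}\sum_{y\in\mathcal D_{aa'}}\min\big(p_a(y),p_{a'}(y)\big)\ge e^{-(E+O(\sqrt\delta))j}.$$

By (18), the $p$-th moment of the error is at least $e^{(p\Lambda-E-O(\sqrt\delta))j}/K$. For small $\delta$ this tends to infinity. ∎

## 6. CASE STUDY: THE ML FILTER IN A RANDOM NETWORK

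Fix $\epsilon\in(0,1)$, and let $c_1,c_2,\dots$ be independent $\mathcal N(0,I)$ vectors, drawn once and not rescaled. Let $L_{N,t}(u)$ be the likelihood of $x(t)=u$ given the snapshot of the first $N$ nodes at time $t$.

This function is almost periodic, so its supremum is approached outside every compact set. In particular, Condition (C3) of [Marelli and Fu, 2014] fails. We therefore restrict the maximization by means of a predictor $\tilde x(t)$, which depends on measurements before time $t$.

**Guided ML filter.** Start from $\mu_{0|-1}=0$ and $\Sigma_{0|-1}=P$.

*Estimation:* Let $\mu_N(t)$ maximize $L_{N,t}(u)$ over $\|u-\tilde x(t)\|\le N$. Set $\Sigma_N^{-1}(t)=-\nabla^2\log L_{N,t}(\mu_N(t))$ if this matrix is at least $\gamma I$, and $\Sigma_N^{-1}(t)=\gamma I$ otherwise.

*Update:*
$$\Sigma_{t|t}=\big(\Sigma_{t|t-1}^{-1}+\Sigma_N^{-1}(t)\big)^{-1},\qquad \mu_{t|t}=\mu_N(t)+\Sigma_{t|t}\Sigma_{t|t-1}^{-1}\big(\mu_{t|t-1}-\mu_N(t)\big).$$

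*Prediction:*
$$\mu_{t+1|t}=A\mu_{t|t},\qquad\Sigma_{t+1|t}=A\Sigma_{t|t}A^\top+R.$$

Let $\pi_t$ be the exact posterior of $x(t)$ given all measurements of the $N$ nodes up to time $t$, and let $\bar x(t)$ be its mean.

**Theorem 9.** Let $A$ be arbitrary. For almost every sequence $(c_n)$ there is a predictor, using a fixed finite set of nodes, for which

$$\lim_{N\to\infty}\sup_t\mathbb E\,\mathrm{TV}\big(\pi_t,\mathcal N(\mu_{t|t},\Sigma_{t|t})\big)=0,\qquad \lim_{N\to\infty}\sup_t\frac{\mathbb E\|x(t)-\mu_{t|t}\|^2}{\mathbb E\|x(t)-\bar x(t)\|^2}=1 .$$

Moreover, $\sup_t\mathbb E\|x(t)-\mu_{t|t}\|^2=O(1/N)$.

*Proof.* All bounds below are uniform in $t$.

**Step 1 (the predictor).** Fix a large $N_1$. The set of $N_1\times d$ gain matrices giving an $8$-trackable system is measurable, because the minimal risk at each time is upper semicontinuous in the gains. It has positive measure, by Theorem 3(a) and Fubini's theorem.

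Almost surely, one of the disjoint groups of $N_1$ consecutive nodes has its gain matrix in this set. Let $\hat x$ be its tracker, and put $\tilde x(0)=0$ and $\tilde x(t)=A\hat x(t-1)$. Then $\mathbb E\|x(t)-\tilde x(t)\|^8\le K$.

**Step 2 (the likelihood).** Almost surely, $N^{-1}\sum c_nc_n^\top\to I$, the averages of $\|c_n\|^4$ are bounded, and for large $N$,

$$1-\Gamma(a)\ge\min(\|a\|^2,1)/K\qquad\text{for }\|a\|\le2N .$$

Near $a=0$, this follows from Taylor's formula. Elsewhere it follows from $\mathbb E\,\Gamma(a)=e^{-\|a\|^2/2}$ and Hoeffding's inequality on a grid of polynomial size. Fix such a sequence of gains.

Write $x=x(t)$ and $\ell(u)=\log L_{N,t}(u)-\log L_{N,t}(x)$. Condition on $x$ and the past. By Pinsker's inequality, $\ell(u)$ has mean at most $-N\epsilon^2(1-\Gamma(u-x))$. It is a sum of independent terms bounded by $K\min(\|c_n\|\|u-x\|,1)$. Its first three derivatives are $O(N)$. The mean of $-\nabla^2\ell(x)$ is at least $\epsilon^2\sum c_nc_n^\top$.

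Apply Hoeffding's inequality again, on a grid of polynomial size. Except with probability $\exp(-N^{1/6})$,

$$-\nabla^2\ell(x)\ge\tfrac32\gamma I,\qquad \ell(u)\le-N^{1/5}/K\quad\text{for }N^{-2/5}\le\|u-x\|\le2N.\tag{19}$$

Let $\Omega$ be the event that (19) holds and $\|x-\tilde x(t)\|\le N-1$. Let $\mathcal B$ be the ball of radius $N^{-2/5}$ around $x$. On $\Omega$, the estimate $\mu_N$ is a stationary point inside $\mathcal B$, and $-\nabla^2\ell\ge\gamma I$ on $\mathcal B$. So $\|\mu_N-x\|\le\|\nabla\ell(x)\|/\gamma$, and

$$\ell(u)=\ell(\mu_N)-\tfrac12(u-\mu_N)^\top\Sigma_N^{-1}(u-\mu_N)+O(N^{-1/5})\qquad(u\in\mathcal B).\tag{20}$$

Off $\Omega$, use $\|\mu_N-x\|\le N+\|x-\tilde x(t)\|$. Since $\mathbb E\|\nabla\ell(x)\|^4=O(N^2)$, Step 1 gives

$$\mathbb E\|\mu_N-x\|^4=O(N^{-2}).\tag{21}$$

**Step 3 (the posterior).** The exact predictive density $\pi^-$ is a mixture of Gaussian densities with covariance $R$, or $P$ if $t=0$. The predictor is determined by the past measurements, so

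$$\mathbb P\big(\pi^-(x)<N^{-d-1}\big)\le\mathbb P(\|x-\tilde x(t)\|>N)+O(1/N)=o(1).$$

Mixture components centered farther than $\log N$ from $x$ contribute at most $K\exp(-(\log N)^2/K)$ to the density on $\mathcal B$. The others vary there by a factor $1+o(1)$. With probability $1-o(1)$, therefore, $\pi^-=(1+o(1))\pi^-(x)$ on $\mathcal B$.

The posterior mass outside the search ball has expectation $O(N^{-8})$. By (19), the integral of $\pi^-e^{\ell}$ over the part of the search ball outside $\mathcal B$ is at most $\exp(-N^{1/5}/K)$. By (20) and (21), its integral over $\mathcal B$ is at least $N^{-K}$ with probability $1-o(1)$. The mass of $\mathcal N(\mu_N,\Sigma_N)$ on $\mathcal B$ also tends to one in probability. Thus (20) gives

$$\sup_t\mathbb E\,\mathrm{TV}\big(\pi_t,\mathcal N(\mu_N,\Sigma_N)\big)\to0.\tag{22}$$

**Step 4 (the recursion).** We have $\|\Sigma_{t|t-1}^{-1}\|\le K$ and $\|\Sigma_{t|t}\|\le1/\gamma$. The root-mean-square error $e_t$ of $\mu_{t|t}$ therefore satisfies, with $e_{-1}=0$,

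$$e_t\le KN^{-1/2}+KN^{-1}(1+e_{t-1}).$$

For large $N$, this gives $e_t=O(N^{-1/2})$ and $\mathbb E\|\mu_{t|t}-\mu_N\|^2=O(N^{-2})$. Also $\Sigma_{t|t}^{-1}=\Sigma_N^{-1}+O(1)$. So (22) implies the first limit.

Under both laws in (22), $\sqrt N(u-\mu_N)$ has bounded expected fourth moment. Hölder's inequality and (22) then give $\mathbb E\|\bar x(t)-\mu_N\|^2=o(1/N)$. Since $\Sigma_N\ge I/(KN)$, (22) also gives $\mathbb E\|x(t)-\bar x(t)\|^2\ge1/(KN)$. The second limit follows from

$$\mathbb E\|x(t)-\mu_{t|t}\|^2=\mathbb E\|x(t)-\bar x(t)\|^2+\mathbb E\|\bar x(t)-\mu_{t|t}\|^2 .\qquad∎$$

## 7. CONCLUSION

A finite network of static two-bit phase sensors can track any linear system with non-degenerate Gaussian noise for all time, provided that it is large and strong enough and its gains are typical and small enough. In the limit of many nodes, (3) is the strength required for the $p$-th moment. In a Gaussian random network, finitely many nodes can guide the ML filter so that its asymptotic optimality holds uniformly in time.

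The proofs use the sinusoidal mean response in (2), and for $p>0$ the converse concerns this sensor family only. The value of $N_0$ is not optimized. The coarse tracker reprocesses the whole measurement record, and whether the thresholds can be reached with bounded expected computation per step remains open.

## Appendix A. LEMMAS

**Lemma 10.** If $\nu(N-d)>d$, almost every $C$ with rows in the unit ball has rank $d$ and satisfies (4) for some $\kappa>0$.

*Proof.* The rank claim is clear. Draw the rows uniformly from the unit ball. For $\|a\|\ge1$, the density of $c_n^\top a$ modulo $2\pi$ is bounded uniformly in $a$.

If $|Ca|_{\mathbb T}\le h$ somewhere in the shell $r\le\|a\|\le2r$, then at some point of an $h$-net of the shell all $N$ phases are within $2h$ of zero. This has probability at most $K(r/h)^dh^N$. Take $h=\kappa r^{-\nu}$ and sum over $r=1,2,4,\dots$. The sum is $O(\kappa^{N-d})$, which tends to zero with $\kappa$. ∎

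**Lemma 11.** Let $\rho(A)\le1$, $R>0$ and $W_G=\sum_{t<G}A^tR(A^t)^\top$. For $G\ge2$,

$$\mathrm{TV}\big(\mathcal N(A^Ga,s^2W_G),\mathcal N(0,s^2W_G)\big)\le Ks^{-1}\|a\|\sqrt{(\log G)/G}.$$

*Proof.* Let $f_G=\|W_G^{-1/2}A^GR^{1/2}\|^2$. The data-processing inequality for the chain (1) shows that $f_G$ is non-increasing. Since $W_{G+1}=W_G+A^GR(A^G)^\top$, we have $\det W_{G+1}\ge(1+f_G)\det W_G$. Hence

$$G\log(1+f_G)\le\log\frac{\det W_{G+1}}{\det W_1}\le K\log G .$$

So $f_G\le K(\log G)/G$, and Pinsker's inequality gives the claim. ∎

**Lemma 12.** For every $\delta>0$ there is $\xi\in(0,1]$ such that, for large $j$, the set $\mathcal E_j$ contains a $\delta\sqrt j$-net with at most $e^{(H+(d+1)\delta)j}$ points.

*Proof.* An ellipsoid with semi-axes $a_i$ can be covered by at most $\prod_i(1+9a_i^2/r^2)^{1/2}$ balls of radius $2r$. To see this, discard the axes shorter than $r$ and compare volumes in the remaining coordinates.

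Put $\theta=\sqrt{\xi j}\,e^{-\delta j}$. Define $(Bf)(0)=\theta f(0)$ and $(Bf)(\tau)=f(\tau)-Af(\tau-1)$ for $\tau\ge1$. Then $\det B=\theta^d$ and $\mathcal E_j\subset\{\|Bf\|^2\le2\xi j\}$. Taking $r=\delta\sqrt j/4$ gives a $\delta\sqrt j$-net inside $\mathcal E_j$ of size at most

$$\theta^{-d}\det(B^\top B+\xi'I)^{1/2},\qquad\xi'=288\,\xi/\delta^2 .$$

The matrix $B$ differs from the block circulant with symbol $I-zA$ only in its first block row, by a bounded amount. Replacing $B$ with this circulant changes the log-determinant by $O(1)$. So $j^{-1}\log\det(B^\top B+\xi'I)$ converges to the mean of

$$\log\det\big((I-zA)^*(I-zA)+\xi'I\big)$$

over $|z|=1$. By Jensen's formula, this mean decreases to $2H$ as $\xi\to0$. Finally, $\theta^{-d}\le e^{d\delta j}$ for large $j$. ∎

**Lemma 13.** Let $Z_0=0,Z_1,\dots,Z_n$ be estimates of a random vector $X$, and let $r_0,\dots,r_n>0$. There is a function $Z$ of these estimates such that, for all $p>0$,

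$$2^{-p}\,\mathbb E\|Z-X\|^p\le\mathbb E\big[\|X\|^p;\ \|X\|>r_0\big]+\sum_{i=1}^nr_{i-1}^p\,\mathbb P(\|Z_i-X\|>r_i)+r_n^p .$$

*Proof.* Let $\mathcal B_i$ be the closed ball with center $Z_i$ and radius $r_i$. Take the largest $k$ for which $\mathcal B_0\cap\dots\cap\mathcal B_k$ is non-empty, and let $Z$ be the point of least norm in this intersection.

If $X\notin\mathcal B_0$, the error is at most $2\|X\|$. If the first ball missing $X$ is $\mathcal B_i$, with $i\ge1$, then $X$ and $Z$ both lie in $\mathcal B_{i-1}$. If no ball misses $X$, both lie in $\mathcal B_n$. ∎
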